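\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\rf}{\rho_{\mathfrak{f}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{Underdamped Schr\"odinger Bridges near the Overdamped Limit:\\ A Harmonic Series for the Cost of Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
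A Schr\"odinger bridge connects two assigned states at minimum Kullback--Leibler divergence from a reference process. When the particle has inertia and the control is a mechanical potential, the problem has been studied near the overdamped limit by a formal multiscale expansion in one dimension. That expansion leaves a term of order $\e^2$ in the cost undetermined, where $\e$ measures inertia.

We determine the minimum cost up to $o(\e^2)$, with proof, in any dimension. The end states are Maxwell--Boltzmann distributions with smooth potentials of polynomial, at least quadratic, growth. The reference potential is zero or isotropic harmonic; other references are covered if the overdamped bridge is regular. When the final state is imposed up to $o(\e^2)$, our protocols are asymptotically optimal among all potentials, however rapidly oscillating, that obey a moment bound and exert forces $O(\e^{-a})$ with $a<1$.

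Among potentials with controlled derivatives, we also solve the problem in which the first $N$ momentum modes, or all of them, must vanish to leading order at the final time. Mode $n$ adds to the coefficient of $\e^2$ a term proportional to $1/n$ times the squared error of a polynomial approximation of the final current velocity. For Gaussian states the series stops at $n=2$. For Landauer's erasure problem it does not.
\end{abstract}

\section{Introduction}

In 1931 Schr\"odinger asked for the most likely evolution of a cloud of diffusing particles observed in two given states at two given times \cite{Sch}. In modern terms, one looks for the drift that connects the states at the smallest Kullback--Leibler divergence from a reference diffusion \cite{DP,Leo}. For overdamped dynamics, a logarithmic transformation reduces the problem to a pair of linear equations. The same holds with inertia if the force may depend on the momentum \cite{CCGR}.

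A trap in a laboratory, however, exerts a force that depends only on the position. With this restriction the optimality conditions are non-local in momentum. Sanders, Baldovin and Muratore-Ginanneschi \cite{SBM} analyzed them in one dimension by multiscale perturbation theory in a parameter $\e$, the ratio of the thermal stopping length to the size of the trap. They obtained protocols that meet the boundary conditions to second order, together with predictions for the first two cumulants. The method has since been tested numerically \cite{SM} and adapted to a penalized final condition \cite{SLBM}. As noted in \cite{SLBM}, it comes without rigorous estimates of the residuals. On the rigorous side, the overdamped limit of the related large deviation functional is known at leading order \cite{DLPS}.

Three questions remain. First, on the diffusive time scale the corrections to the cost found in \cite{SBM} are of order $\e^2$, and so is the remainder. What is the actual coefficient? Second, the expansion describes a stationary point of a non-convex problem. Could a potential with fine structure do better? Third, the expansion enforces the final condition only on the first two Hermite modes of the momentum. The $n$-th mode has size $\e^n$, but does it follow that removing it is cheap?

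We answer these questions for the Kullback--Leibler cost in any dimension. The standing assumptions are (A1) and (A2) of Section~\ref{sec:model}, and we prove (A2) for zero and isotropic harmonic reference potentials. Our results are the following.
\begin{enumerate}
\item[I] We compute the minimum cost up to $o(\e^2)$ when the final state is imposed up to $o(\e^2)$. The lower bound requires a moment bound and forces of size $O(\e^{-a})$, $a<1$, but no bound on their derivatives.
\item[II] Among protocols with controlled derivatives, we compute the minimum cost when the Hermite modes up to any order $N\le\infty$ are cancelled to leading order. Every mode enters at the same order $\e^2$, with weight $1/n$. A second order truncation therefore gives the coefficient for $N=\infty$ if and only if the final current velocity is affine.
\item[III] In both settings the leading correction to the overdamped protocol is unique. It is a layer at the final time, given explicitly by Legendre polynomials.
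\end{enumerate}

Several tools are borrowed. The Hermite hierarchy is the one used in \cite{WB,SBM}. We complete the square as in \cite{DP}, and obtain derivative estimates by Bismut's shift of paths \cite{Bis,GW}. Turning a final condition into moment conditions against exponentials is the method of \cite{FR}, and the orthogonal functions that solve them are of M\"untz--Legendre type \cite{BEZ}. Boundary layers in optimal thermodynamic protocols were studied in \cite{AMM}.

Section~\ref{sec:model} defines the problem. Section~\ref{sec:results} states the theorem and applies it to two examples, and can be read without the proofs. Section~\ref{sec:hermite} analyzes the Hermite hierarchy. Section~\ref{sec:cost} proves the theorem, except for one step concerning oscillating potentials, which occupies Section~\ref{sec:rough}. Two technical estimates are left to the appendices.

\section{Controlled dynamics and cost}\label{sec:model}

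We use the model and the non-dimensional variables of \cite{SBM}, with $q,p\in\R^d$. In the slow time $s\in[0,T]$,
\begin{equation}\label{sde}
\begin{aligned}
\dd q_s&=\big(\e^{-1}p_s+gF_s(q_s)\big)\dd s+\sqrt{2g}\,\dd W^{(1)}_s,\\
\dd p_s&=\big(-\e^{-2}p_s+\e^{-1}F_s(q_s)\big)\dd s+\sqrt2\,\e^{-1}\dd W^{(2)}_s,
\end{aligned}
\qquad F_s=-\nabla U_s .
\end{equation}
The horizon $T>0$ and the coupling $g\ge0$ are fixed, and $D=1+g$. The Langevin--Kramers dynamics is the case $g=0$. We also use the fast time $t=s/\e^2$ and the fast time to go, $r=(T-s)/\e^2$.

Let $f_s$ be the density of $z_s=(q_s,p_s)$, let $\rho_s$ be its position marginal, and let $\gamma(p)$ be the standard Gaussian density. The process starts from $f_\iota=\rho_\iota\gamma$ and its target is $f_\ff=\rf\gamma$, where $\rho_\iota\propto e^{-U_\iota}$ and $\rf\propto e^{-U_\ff}$. The cost is the Girsanov expression for the divergence from the process driven by a reference potential $U_\star$:
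\begin{equation}\label{cost}
K_\e=\frac D4\int_0^T\E|F_s(q_s)+\nabla U_\star(q_s)|^2\,\dd s .
\end{equation}

\subsection{The overdamped bridge}

Write $\jp q=(1+|q|^2)^{1/2}$. Let $\cO$ be the class of smooth functions each of whose derivatives is polynomially bounded, uniformly in $s$ if they depend on $s$. We assume the following.
\begin{itemize}
\item[(A1)] $U_\iota,U_\ff,U_\star\in\cO$, and $q\cdot\nabla U\ge c|q|^2-C$ for $U=U_\iota,U_\ff$ and some $c>0$.
\item[(A2)] There is a solution $\phi\in\cO$ on $[0,T]\times\R^d$ of
\begin{equation}\label{hjb}
\partial_s\phi+D\big(\Delta\phi-\nabla U_\star\cdot\nabla\phi+|\nabla\phi|^2\big)=0
\end{equation}
such that $\bar F=2\nabla\phi-\nabla U_\star$ satisfies $q\cdot\bar F_s\le C\jp q^2$, and the diffusion $\dd q=D\bar F\,\dd s+\sqrt{2D}\,\dd W$ carries $\rho_\iota$ to $\rf$.
\end{itemize}
The second assumption says that the overdamped bridge is regular. Appendix~\ref{app:bridge} proves that it is automatic in the cases of main interest.

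\begin{proposition}\label{prop:A2}
If $U_\star=\kappa|q|^2/2$ with $\kappa\ge0$, then (A1) implies (A2).
\end{proposition}

We denote by $\bar\rho_s$ the density of the overdamped bridge, and set
\[
K_0=\int\phi_T\rf-\int\phi_0\rho_\iota,\qquad \bar J_s=\bar F_s\bar\rho_s-\nabla\bar\rho_s,\qquad v=\bar F_T+\nabla U_\ff .
\]
Thus $K_0$ is the overdamped cost, and $Dv$ is the current velocity at the final time.

\subsection{Protocols and boundary conditions}

We write $X\prec\e^k$ if $X=O(\e^{k-\delta})$ for every $\delta>0$. For functions, ``in $\cS$'' means that this holds for every Schwartz seminorm, and ``in $L^1_*$'' that it holds for every polynomially weighted $L^1$ norm. Such bounds are uniform in time. By $O(\e^\infty)$ we mean $O(\e^k)$ for every $k$.

Consider a family of potentials indexed by $\e\to0$, measurable in $s$ and $C^1$ in $q$. We call it \emph{admissible} if \eqref{sde} does not explode and
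\begin{equation}\label{adm}
|F_s(q)|\le C\e^{-a}\jp q^m\ \text{ for some }0\le a<1\text{ and }m,\qquad \E|q_s|^k\prec1\ \text{ for every }k .
\end{equation}
The value $a=1$ would allow drift velocities comparable to the thermal velocity. Integrating the second equation in \eqref{sde} shows that also $\E|p_s|^k\prec1$. An admissible family is \emph{regular} if it is smooth in $q$ and for every multi-index $\alpha$ there is $m$ with $\sup_q\jp q^{-m}|\partial^\alpha F_s|\prec1$. This is our version of the hypothesis in \cite{SBM} that the potential has a regular expansion in $\e$. Neither class restricts the speed of variation in time.

Define the Hermite tensors by $e^{\xi\cdot p-|\xi|^2/2}=\sum_nH_n(p)[\xi^n]/n!$, and the modes of the density by $M_n(s,q)=\int H_nf_s\,\dd p$. A family has \emph{accuracy $2$} if
\begin{equation}\label{acc2}
f_T-f_\ff=o(\e^2)\quad\text{in }L^1_* .
\end{equation}
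This is the order to which \cite{SBM} imposes the final condition. A family has \emph{accuracy $N$}, for $3\le N\le\infty$, if in addition
\begin{equation}\label{accN}
M_n(T,\cdot)=o(\e^n)\quad\text{locally uniformly, for every integer }1\le n\le N .
\end{equation}
A family with $f_T=f_\ff$ has accuracy $\infty$.

\section{Results}\label{sec:results}

\subsection{Minimum cost and optimal protocol}

Let $G_n\subset L^2(\rf;\R^d)$ consist of the gradients of polynomials of degree at most $n$. Let $v_n$ be the component of $v$ orthogonal to $G_{n-1}$. Thus $v_1=v$, and $v_2$ is $v$ minus its mean. Define
\begin{equation}\label{CN}
C_N=-D\int_0^T\!\!\int\bar J_s\cdot\nabla^2U_\star\nabla\phi_s\,\dd q\,\dd s+\frac D2\sum_{n=1}^N\frac1n\int|v_n|^2\rf\,\dd q .
\end{equation}
The first term, $C_0$, vanishes when $U_\star=0$. With $P_n$ the Legendre polynomials, put
\begin{equation}\label{wN}
e_n(r)=P_{n-1}(1-2e^{-r})-P_n(1-2e^{-r}),\qquad w_N(r,q)=-\sum_{n=1}^Ne_n(r)\,v_n(q).
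\end{equation}
Finally, let $\tau=(\ln\e)^2$.

\begin{theorem}\label{thm}
Assume (A1) and (A2), with any $d\ge1$, $g\ge0$ and $T>0$. Then $C_\infty<\infty$, and the following hold as $\e\to0$.
\begin{enumerate}
\item[(i)] Every admissible family of accuracy $N=2$ satisfies $\liminf\e^{-2}(K_\e-K_0)\ge C_2$.
\item[(ii)] For $3\le N\le\infty$, every regular family of accuracy $N$ satisfies $\liminf\e^{-2}(K_\e-K_0)\ge C_N$.
\item[(iii)] For $2\le N\le\infty$, there is a regular family of smooth confining potentials, of accuracy $N$, with
\begin{equation}\label{opt}
K_\e=K_0+\e^2C_N+o(\e^2).
\end{equation}
\item[(iv)] If a family as in (i) or (ii) satisfies \eqref{opt}, then
\[
\int_0^{T-\e^2\tau}\!\E|F_s-\bar F_s|^2\dd s=o(\e^2),\qquad
\int_0^\tau\!\!\int\big|(F-\bar F)_{T-\e^2r}-w_N(r)\big|^2\rf\,\dd q\,\dd r\to0 .
\]
\end{enumerate}
\end{theorem}

The lower bounds apply in particular to families in these classes that reach the target exactly. We do not claim that such families exist.

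The mechanism is as follows. The $n$-th mode has size $\e^n$, but a force of order one also moves it only by $\e^n$. Cancelling it thus takes a force of order one during a slow time of order $\e^2$, whatever the value of $n$.

\subsection{Gaussian end states}

We have $C_\infty=C_2$ if and only if $v_3=0$, that is, if and only if $v$ is affine. This is so for Gaussian end states and a harmonic reference, where $\phi$ is quadratic. With mean and variance taken under $\rf$,
\[
C_2=C_0+\frac D4\Big(2\,|\E v|^2+3\operatorname{Var}v\Big).
\]
The numbers $2$ and $3$ also appear in the constants of \cite{SBM}, which for a long fast horizon $t_\ff$ behave as $A-B\simeq D(1-2/t_\ff)$ and $A\simeq D(1-3/t_\ff)$. Theorem~\ref{thm} identifies them as the first two values of $2\sum_{n\le N}1/n$.

\subsection{Landauer's erasure problem}

The example of \cite{SBM} has $d=1$, $U_\star=0$, $U_\iota=(q-1)^4$ and $U_\ff=(q^2-1)^2$. Proposition~\ref{prop:A2} applies. Formulas \eqref{gradA} and \eqref{phiT} below give $v=-4q^3+O(\jp q^2)$. Hence $v_3$ and $v_4$ do not vanish, and
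\[
C_2<C_3<C_4\le C_\infty .
\]
A regular protocol that is optimal at accuracy $2$ can therefore never have accuracy $3$. Improving the accuracy changes both the leading order of the force in the final layer and the coefficient of $\e^2$ in the cost.

\section{Analysis of the Hermite hierarchy}\label{sec:hermite}

Let $\cA=\Delta_q+F\cdot\nabla_q$, let $\bar\cA$ be the same operator with $\bar F$, and let $\mathcal N=\Delta_p-p\cdot\nabla_p$. A dagger denotes the adjoint, and $\odot$ the symmetrized tensor product. For an admissible family, It\^o's formula gives
\begin{equation}\label{hier}
\e^2(\partial_s-g\cA^\dagger)M_n+nM_n=\e\,n\,(F-\nabla)\odot M_{n-1}-\e\dv M_{n+1},
\end{equation}
weakly against test functions in $\cO$. Here $M_0=\rho$, and $M_n(0)=0$ for $n\ge1$. Throughout we put
\[
J=M_1/\e,\qquad S=M_2/\e^2,\qquad w=F-\bar F .
\]
The equations for $n=0$ and $n=1$ combine into
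\begin{equation}\label{rho}
\partial_s\rho=D\cA^\dagger\rho+\e^2\dv\big[(\partial_s-g\cA^\dagger)J+\dv S\big].
\end{equation}

\subsection{Uniform estimates}

Let $\Pi_nf=\gamma\sum_{j<n}M_j\cdot H_j/j!$ be the projection on the modes of order less than $n$.

\begin{lemma}\label{lem:reg}
For a regular family, $(1-\Pi_n)f_s\prec\e^n$ in $\cS$ for every $n\ge0$. In particular $M_n\prec\e^n$ in $\cS$. Moreover, the propagators $\cT_{s,s'}$ of $\partial_s\rho=D\bar\cA^\dagger\rho$, for $0\le s\le s'\le T$, are equicontinuous on $\cS$.
\end{lemma}

\begin{proof}
We begin with $n=0$. Work in fast time, and fix $t_0\le T/\e^2$. For $|x|,|y|\le1$, shift the path by
\[
h_t=(h^q_t,h^p_t)=(x+\e ye^{t-t_0},\,ye^{t-t_0}),\qquad\text{so that }\dot h^q=\e h^p .
\]
Neither $z$ nor $z+h$ explodes, and their drifts are locally bounded. Girsanov's theorem gives $\E\psi(z_{t_0}+h_{t_0})=\E[\psi(z_{t_0})L]$, where
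\[
L=\frac{f_\iota(z_0-h_0)}{f_\iota(z_0)}\exp\Big(\int_0^{t_0}u\cdot\dd W-\frac12\int_0^{t_0}|u|^2\dd t\Big),\qquad
u=\frac1{\sqrt2}\big(\e\sqrt g\,\delta F,\ 2h^p+\e\,\delta F\big),
\]
and $\delta F=F(q-h^q)-F(q)$.

The field $u$ and each of its derivatives in $(x,y)$ are $\prec e^{t-t_0}+\e\jp{q_t}^m$ for some $m$. Since $\e^2t_0\le T$, the Burkholder--Davis--Gundy inequality and \eqref{adm} apply. They show that $L$ is smooth in $(x,y)$, and that all moments of the derivatives of $\ln L$ are $\prec1$. The same bounds hold under the shifted law, which has the same moment bounds. We may therefore differentiate under the expectation at $x=y=0$, and obtain
\[
\Big|\int f\,\partial^\alpha\psi\Big|\prec\sup_z\jp z^{-m}|\psi|\qquad\text{for all }\alpha,m,\text{ uniformly in }\psi\in C_c^\infty .
\]
Sobolev embedding gives $f\prec1$ in $\cS$.

For the overdamped process started at $q'$, (A2) gives $\E^{q'}\jp{q_s}^m\le C_m\jp{q'}^m$. A constant shift $x$ gives $\E^{q'}\psi(q_s+x)=\E^{q'+x}[\psi(q_s)L]$, now with $u=\sqrt{D/2}\,\delta F$ and no initial factor in $L$. Integrate against a Schwartz function of $q'$, change variables to $q'+x$, and differentiate in $x$ as before. This proves the assertion on $\cT$.

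Finally, in fast time $\partial_tf=\mathcal N^\dagger f+\e Xf$, where $X=-p\cdot\nabla_q-F\cdot\nabla_p+\e g\cA^\dagger$ raises the Hermite order by at most one. For $n\ge1$ the tail $f^{(n)}=(1-\Pi_n)f$ vanishes initially and solves
\[
\partial_tf^{(n)}=\mathcal N^\dagger f^{(n)}+\e(1-\Pi_n)Xf^{(n-1)} .
\]
After Fourier transformation in $p$, the semigroup $e^{t\mathcal N^\dagger}$ maps $\hat h(\xi)$ to $\hat h(e^{-t}\xi)e^{-(1-e^{-2t})|\xi|^2/2}$. It is therefore $O(e^{-t})$ on Schwartz functions with zero integral in $p$. Duhamel's formula and induction on $n$ finish the proof.
\end{proof}

\subsection{Cumulants in the final layer}

To leading order, the conditional cumulants of the momentum are linear in the force. Put $\omega_n(r)=e^{-r}(1-e^{-r})^{n-1}$. Let $b(r)=F_{T-\e^2r}+\nabla U_\ff$ for $r\le T/\e^2$, and $b(r)=0$ for larger $r$. Define
\begin{equation}\label{Y}
Y_n(r,q,\xi)=\frac{(-\xi\cdot\nabla)^{n-1}}{(n-1)!}\;\xi\cdot\int_0^\infty\omega_n(\sigma)\,b(r+\sigma,q)\,\dd\sigma .
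\end{equation}
We write $[\,\cdot\,]_n$ for the part of degree $n$ of a formal power series in $\xi$.

\begin{lemma}\label{lem:layer}
For a regular family with $\rho_T-\rf\prec\e^2$ in $\cS$, and every $n\ge0$,
\[
\frac{M_n(T-\e^2r)[\xi^n]}{\e^n\,n!}-\rf\Big[\exp\sum_{j\ge1}Y_j(r)\Big]_n\prec\e^2(1+r)\quad\text{in }\cS .
\]
\end{lemma}

\begin{proof}
Call the two terms $Z_n$ and $Z_n'$. By \eqref{hier} and Lemma~\ref{lem:reg}, $\partial_s\rho\prec1$ in $\cS$. This settles $n=0$. For $n\ge1$ they give
\begin{equation}\label{Z}
(n-\partial_r)Z_n=\xi\cdot(F-\nabla)Z_{n-1}
\end{equation}
up to an error $\prec\e^2$ in $\cS$.

We have $(1-\partial_r)Y_1=\xi\cdot b$. For $n\ge2$, the relations $\omega_n'+n\omega_n=(n-1)\omega_{n-1}$ and $\omega_n(0)=0$ give $(n-\partial_r)Y_n=-\xi\cdot\nabla Y_{n-1}$. Thus $Y=\sum Y_n$ solves $(\xi\cdot\nabla_\xi-\partial_r+\xi\cdot\nabla)Y=\xi\cdot b$. It follows that the $Z'_n$ solve \eqref{Z} exactly. Both $Z_n$ and $Z_n'$ vanish at $r=T/\e^2$, so Duhamel's formula and induction give the claim.
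\end{proof}

The functions $e_n$ orthogonalize the kernels $\omega_n$.

\begin{lemma}\label{lem:leg}
The functions $e_1,\dots,e_n$ and $\omega_1,\dots,\omega_n$ have the same span. Moreover $e_1=2e^{-r}$ and
\[
\int_0^\infty e_ne_m\,\dd r=\frac2n\,\delta_{nm},\qquad\int_0^\infty e_n\,\dd r=\frac2n .
\]
\end{lemma}

\begin{proof}
Put $y=1-e^{-r}$, so that $\dd r=\dd y/(1-y)$. The polynomials $P_n(2y-1)$ are orthogonal on $[0,1]$, with squared norm $1/(2n+1)$ and leading coefficient $\binom{2n}n$, and they equal $1$ at $y=1$. Hence $e_n/(1-y)$ is a polynomial of degree $n-1$ with leading coefficient $\binom{2n}n$. This gives the spans, the orthogonality, and $\int P_ne_n\,\dd r=0$. It also gives
\[
\int e_n^2\,\dd r=\int P_{n-1}e_n\,\dd r=\frac{\binom{2n}n}{(2n-1)\binom{2n-2}{n-1}}=\frac2n .
\]
For the last claim, integrate $1=P_n+e_1+\dots+e_n$ against $e_n$.
\end{proof}

\subsection{Trial protocols}

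A \emph{profile} is a field
\begin{equation}\label{profile}
\tilde w(r,q)=-\lambda e_1(r)v(q)+\sum_{n=2}^Le_n(r)\nabla\chi_n(q),\qquad\lambda\in\{0,1\},\quad L<\infty,\quad\chi_n\in C_c^\infty .
\end{equation}
Since $v$ is the gradient of $2\phi_T+U_\ff-U_\star$, we can write $\bar F+\tilde w=-\nabla V$ with $V$ bounded in $\cO$ as a function of $q$. Fix a smooth cutoff $\vartheta$, equal to $1$ on the unit ball and supported in the ball of radius $2$. The \emph{trial protocol} of the profile is
\[
U_s(q)=\vartheta(\e^\nu q)V_s(q)+\big(1-\vartheta(\e^\nu q)\big)|q|^2/2 .
\]
We take $\nu>0$ so small that $|F|\le C\e^{-1/4}$ for $|q|\le2\e^{-\nu}$. Appendix~\ref{app:mom} shows that all moments of $q_s$ are bounded uniformly in $\e$. So the family is regular, with growth exponents $m$ that do not depend on the profile. The difference $w-\tilde w$ is bounded in $\cO$ and vanishes for $|q|\le\e^{-\nu}$. Multiplication by it is therefore $O(\e^\infty)$ on $\cS$.

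\begin{lemma}\label{lem:trial}
For a trial protocol, $\rho_s-\bar\rho_s\prec\e^2$ in $\cS$. If $\lambda=1$, then $J_T\prec\e^2$ in $\cS$ and
\begin{equation}\label{shift}
\e^{-2}(\rho_T-\rf)\to h_0-D\dv\Big(\rf\int_0^\infty\tilde w\,\dd r\Big)\quad\text{in }\cS .
\end{equation}
Here $h_0\in\cS$ has zero integral and does not depend on the profile.
\end{lemma}

\begin{proof}
Equation \eqref{rho} and Duhamel's formula for $\rho-\e^2\dv J$ give
\begin{equation}\label{duh}
\rho_s-\bar\rho_s=\e^2\dv J_s+\int_0^s\cT_{s',s}\big[-D\dv(w\rho)+\e^2Q\big]_{s'}\dd s',
\end{equation}
where $Q=D\bar\cA^\dagger\dv J+\dv(\dv S-g\cA^\dagger J)$. Since $\tilde w$ decays like $e^{-r}$, Lemma~\ref{lem:reg} gives the first claim. Lemma~\ref{lem:layer} then applies. It gives $J_T\prec\e^2$ for $\lambda=1$, because $\int e^{-r}(v+\tilde w)\dd r=(1-\lambda)v$.

Next, integrate \eqref{hier} in fast time for $n=1$ and then for $n=2$. This shows that $J-\bar J$ and $S-(\bar F-\nabla)\odot\bar J$ are $\prec\e^2+e^{-t}+e^{-r}$ in $\cS$. Hence $Q$ converges in $L^1([0,T];\cS)$ to a divergence $\bar Q$ that does not depend on the profile. Put $h_0=\int_0^T\cT_{s,T}\bar Q_s\,\dd s$. In the remaining term of \eqref{duh}, replace $\rho$ by $\bar\rho$, change variables to $r$, and use dominated convergence.
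\end{proof}

We denote by $f^0$ and $F^0$ the density and the force of the trial protocol with $\tilde w=0$. Lemmas~\ref{lem:reg}, \ref{lem:layer} and~\ref{lem:trial} give, in $\cS$,
\begin{equation}\label{f0}
f^0_s-\bar\rho_s\gamma\prec\e,\qquad f^0_{T-\e^2r}-(1+\e\,v\cdot p)f_\ff\prec\e^2\quad(0\le r\le\tau).
\end{equation}

\section{Expansion of the cost}\label{sec:cost}

We will use the following consequence of H\"older's inequality: if $h\prec\e^k$ in $L^1$ and $h\prec1$ in $L^1_*$, then $h\prec\e^k$ in $L^1_*$. Double integrals without limits are over $[0,T]\times\R^d$.

\subsection{Completing the square}

\begin{proposition}\label{prop:cost}
Consider an admissible family of accuracy $2$, and let $\cW^2=\iint\rho|w|^2$. If $K_\e\le K_0+C\e^2$, or if $\cW=O(\e)$, then
\begin{equation}\label{square}
K_\e=K_0+\e^2C_0+\frac D4\cW^2+o(\e^2).
\end{equation}
In that case $\|\sqrt{f_s}-\sqrt{f^0_s}\|_{L^2}=O(\e)$, and $M_n\prec\e$ in $L^1_*$ for $n\ge1$.
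\end{proposition}

\begin{proof}
By \eqref{hjb}, $(\partial_s+D\cA)\phi=\frac D4(|F+\nabla U_\star|^2-|w|^2)$. Testing \eqref{rho} with $\phi$ therefore gives the exact identity
\begin{equation}\label{exact}
K_\e=K_0+\frac D4\cW^2+\int\phi_T(\rho_T-\rf)+\e^2\int\nabla\phi_T\cdot J_T-\e^2I,
\end{equation}
where
\[
I=\iint J\cdot(\partial_s+g\cA)\nabla\phi+\iint\nabla^2\phi:S .
\]
The two integrals at time $T$ in \eqref{exact} contribute $o(\e^2)$ by \eqref{acc2}. To evaluate $I$, write \eqref{hier} for $n=1,2,3$ as
\begin{align*}
J&=(F-\nabla)\rho-\e(\partial_s-g\cA^\dagger)M_1-\dv M_2,\\
2S&=2(F-\nabla)\odot J-(\partial_s-g\cA^\dagger)M_2-\dv(M_3/\e),\\
3M_3/\e&=3(F-\nabla)\odot M_2-\e(\partial_s-g\cA^\dagger)M_3-\dv M_4 .
\end{align*}
Call a \emph{remainder} any finite sum, with bounded coefficients, of terms $\iint\psi M_n$, $\iint\psi wM_n$ and $\int\psi_TM_n(T)$, where $1\le n\le4$ and $\psi\in\cO$ is fixed. The last two equations show that $\iint\nabla^2\phi:S=\iint J\cdot\cA\nabla\phi$ up to a remainder. With $\Psi=\nabla^2U_\star\nabla\phi$, the gradient of \eqref{hjb} reads
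\[
(\partial_s+D\cA)\nabla\phi=D\Psi+D\nabla^2\phi\,w .
\]
Using the first equation for $J\cdot\Psi$, we obtain
\begin{equation}\label{I}
I=D\iint\rho\,\big(\bar F\cdot\Psi+\dv\Psi+w\cdot\Psi\big)+\frac D\e\iint M_1\cdot\nabla^2\phi\,w+\text{remainder}.
\end{equation}

The ratio $j_n=M_n/\rho$ is the conditional expectation of $H_n(p_s)$ given $q_s$. By Jensen's inequality all its moments are $\prec1$. By Cauchy--Schwarz,
\begin{equation}\label{CS}
\Big|\iint\psi wM_n\Big|\le\cW\,\Big(\int_0^T\E|\psi|^2|j_n|^2\dd s\Big)^{1/2}.
\end{equation}
Hence $\e^2|I|\prec\e^2+\e\cW$. By \eqref{exact}, either hypothesis now implies $\cW\prec\e$.

The squared Hellinger distance is at most the relative entropy, so Girsanov's theorem gives
\begin{equation}\label{hell}
\big\|\sqrt{f_s}-\sqrt{f_s^0}\big\|^2_{L^2}\le\frac D4\iint\rho|F-F^0|^2\le\frac D2\cW^2+O(\e^\infty).
\end{equation}
With \eqref{f0} this yields $f_s-\bar\rho_s\gamma\prec\e$ in $L^1_*$. In particular $M_n\prec\e$ in $L^1_*$ for $n\ge1$, and
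\[
\E|\psi|^2|j_n|^2\le(\E|j_n|)^{1/2}(\E|\psi|^4|j_n|^3)^{1/2}\prec\e^{1/2}.
\]
So \eqref{CS} is $\prec\e^{5/4}$. Thus \eqref{I} tends to $D\iint\bar J\cdot\Psi=-C_0$, which proves \eqref{square}. It follows that $\cW=O(\e)$, and \eqref{hell} gives the Hellinger bound.
\end{proof}

Let $\mathcal H=L^2(\dd r\otimes\rf\,\dd q;\R^d)$, and define the rescaled correction $w^\e(r)=w_{T-\e^2r}\mathbf 1_{r\le\tau}$.

\begin{lemma}\label{lem:near}
Under the hypotheses of Proposition~\ref{prop:cost},
\begin{equation}\label{norm}
\|w^\e\|_{\mathcal H}^2=\e^{-2}\int_{T-\e^2\tau}^T\!\int\rho|w|^2+o(1).
\end{equation}
For $r\le\tau$, both $f-f^0$ and $f-f_\ff$ have the form $\e h'+h''$, with $h'$ bounded in $L^2(1/f_\ff)$ and $h''\prec\e^2$ in $L^1_*$.
\end{lemma}

\begin{proof}
If $x\ge0$, $y>0$ and $x-y=\alpha+\beta$, then $(\sqrt x-\sqrt y)^2\le4\alpha^2/y+2|\beta|$. By \eqref{f0}, $(\sqrt{f^0}-\sqrt{f_\ff})^2\prec\e^2$ in $L^1_*$. By Proposition~\ref{prop:cost}, the same holds for $(\sqrt f-\sqrt{f_\ff})^2$. The $L^2$ norm of $w(\sqrt f-\sqrt{f_\ff})$ over $r\le\tau$ is therefore $\prec\e^{1-a}$, which gives \eqref{norm}. Next,
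\[
f-f^0=2\sqrt{f_\ff}\,\big(\sqrt f-\sqrt{f^0}\big)+\big(\sqrt f-\sqrt{f^0}\big)\big(\sqrt f+\sqrt{f^0}-2\sqrt{f_\ff}\big)
\]
is the first decomposition. Adding \eqref{f0} gives the second.
\end{proof}

\subsection{Lower bounds and uniqueness}

We first check that $C_\infty<\infty$. By (A1), $\rf$ is bounded by a multiple of a Gaussian density. The potential of $v$ lies in $\cO$, so its Hermite coefficients for that Gaussian decay faster than any power. Truncating its Hermite series gives $\int|v_n|^2\rf=O(1/n)$. By Lemma~\ref{lem:leg},
\begin{equation}\label{wNnorm}
\frac D4\|w_N\|^2_{\mathcal H}=C_N-C_0<\infty .
\end{equation}

Now take a family as in (i) or (ii), and a sequence $\e\to0$ along which $\e^{-2}(K_\e-K_0)$ is bounded above. By \eqref{square} and \eqref{norm}, a subsequence of $w^\e$ converges weakly in $\mathcal H$ to some $w^*$. The fields
\[
c_n=\int_0^\infty\omega_n(r)\,(v+w^*(r))\,\dd r
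\]
are curl free, being weak limits of gradients. We claim that
\begin{equation}\label{constraint}
c_n\in G_{n-1}\qquad\text{for all integers }1\le n\le N .
\end{equation}

In case (i) this is Proposition~\ref{prop:rough} below. In case (ii), interpolation between \eqref{acc2} and Lemma~\ref{lem:reg} gives $\rho_T-\rf\prec\e^2$ in $\cS$. By Lemma~\ref{lem:layer}, \eqref{accN} and induction on $n$, $Y_n(0)\to0$ locally uniformly for $n\le N$. The integral in \eqref{Y} at $r=0$ tends to $c_n$ in distributions, since the range $\sigma>\tau$ contributes $O(\e^\infty)$. Writing $c_n=\nabla\chi$, we get $(\xi\cdot\nabla)^n\chi=0$ for all $\xi$. So $\chi$ is a polynomial of degree less than $n$, which is \eqref{constraint}.

The spaces $G_n$ increase with $n$. By Lemma~\ref{lem:leg}, \eqref{constraint} is therefore equivalent to
\[
\frac n2\int_0^\infty e_nw^*\,\dd r\in-v+G_{n-1}\qquad(1\le n\le N).
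\]
The left side is the coefficient of $e_n$ in the orthogonal expansion of $w^*$. The unique element of least norm in $-v+G_{n-1}$ is $-v_n$. By Bessel's inequality, $\|w^*\|_{\mathcal H}\ge\|w_N\|_{\mathcal H}$, with equality only if $w^*=w_N$. Thus
\[
\liminf\e^{-2}\cW^2\ge\liminf\|w^\e\|_{\mathcal H}^2\ge\|w^*\|^2_{\mathcal H}\ge\|w_N\|_{\mathcal H}^2 .
\]
With \eqref{square} and \eqref{wNnorm}, this proves (i) and (ii).

If \eqref{opt} holds, then $\e^{-2}\cW^2\to\|w_N\|_{\mathcal H}^2$. Every weak limit point of $w^\e$ then equals $w_N$, and the norms converge, so the convergence is strong. By \eqref{norm}, the times before $T-\e^2\tau$ contribute $o(\e^2)$ to $\cW^2$. This proves (iv).

\subsection{Construction of optimal protocols}

The layer $w_N$ cancels the momentum modes, but leaves the error \eqref{shift} in the position marginal. We remove that error at negligible cost, using the divergence of the harmonic series and the following lemma.

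\begin{lemma}\label{lem:dense}
The functions $\dv(\rf\nabla\chi)$, $\chi\in C_c^\infty$, are dense among the functions in $\cS$ with zero integral.
\end{lemma}

\begin{proof}
By Hahn--Banach, it suffices to show that a tempered distribution $\psi$ with $\Delta\psi=\nabla U_\ff\cdot\nabla\psi$ is constant. Such a $\psi$ is smooth. Rescale the ball of radius $\jp q^{-m}$ about $q$ to unit size. For large $m$, any prescribed number of derivatives of the coefficients are then bounded uniformly in $q$. The interior elliptic estimate bounds $|\psi(q)|$ by a negative Sobolev norm on this ball, so $\psi$ is polynomially bounded. With $\vartheta_\ell=\vartheta(\cdot/\ell)$, Caccioppoli's inequality gives
\[
\int\vartheta_\ell^2|\nabla\psi|^2\rf\le4\int|\nabla\vartheta_\ell|^2\psi^2\rf\to0\qquad(\ell\to\infty).\qedhere
\]
\end{proof}

Consider a profile with $\lambda=1$. By Lemma~\ref{lem:trial}, $\e^{-2}\cW^2\to\|\tilde w\|_{\mathcal H}^2$. By Lemma~\ref{lem:layer}, $\e^{-n}M_n(T)[\xi^n]/n!$ converges in $\cS$ to $\rf[\exp\sum_kY_k(0)]_n$, where the $Y_k$ are now computed with $b=v+\tilde w$.

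Fix a sequence of seminorms defining $\cS$, and an integer $j\ge2$. Call a function \emph{small} if its first $j$ seminorms are less than $1/j$. Let $N'=\min(N,j)$, and write $v_n=\nabla V_n$ with $V_n\in\cO$. We choose a profile in two steps.

First take $\lambda=1$ and $\chi_n=-\vartheta_\ell V_n$ for $2\le n\le N'$. This profile agrees with $w_{N'}$ for $|q|<\ell$, and $w_{N'}$ satisfies \eqref{constraint} for $n\le N'$. Hence $Y_1(0),\dots,Y_{N'}(0)$ vanish for $|q|<\ell$, and they are bounded in $\cO$ uniformly in $\ell$. For large $\ell$, the limits of $\e^{-n}M_n(T)$ are therefore small for $1\le n\le N'$, and $\|\tilde w-w_{N'}\|_{\mathcal H}<1/j$.

Next, by Lemma~\ref{lem:dense}, choose $\chi\in C^\infty_c$ such that subtracting $D\dv(\rf\nabla\chi)$ makes the right side of \eqref{shift} small. Add $\beta_L(r)\nabla\chi$ to the profile, where
\[
\beta_L=\frac1{\Sigma_L}\sum_{n=N'+1}^Le_n,\qquad\Sigma_L=\sum_{n=N'+1}^L\frac2n .
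\]
By Lemma~\ref{lem:leg}, $\int\beta_L\,\dd r=1$, so the limit in \eqref{shift} becomes small. Also $\beta_L$ is orthogonal to $\omega_1,\dots,\omega_{N'}$, so the limits of the first $N'$ modes do not change. Finally $\int\beta_L^2\,\dd r=1/\Sigma_L\to0$. For large $L$ we still have $\|\tilde w-w_{N'}\|_{\mathcal H}<1/j$.

Choose $\e_j\downarrow0$ so that, for $\e\le\e_j$, the trial protocol of the $j$-th profile has these properties:
\begin{itemize}
\item The functions $\e^{-2}(\rho_T-\rf)$, $\e^{-2}M_1(T)$, $\e^{-2}(1-\Pi_3)f_T$ and $\e^{-n}M_n(T)$, $2\le n\le N'$, are small. For the second and third we use Lemmas~\ref{lem:trial} and~\ref{lem:reg}.
\item $|\e^{-1}\cW-\|w_{N'}\|_{\mathcal H}|<1/j$.
\item The constants bounding the first $j$ moments of $q_s$, and the weighted derivatives of $F$ up to order $j$, are at most $|\ln\e|$.
\end{itemize}
Use the $j$-th protocol for $\e_{j+1}<\e\le\e_j$. The resulting family is regular, has accuracy $N$, and satisfies $\e^{-2}\cW^2\to\|w_N\|^2_{\mathcal H}$. Proposition~\ref{prop:cost} and \eqref{wNnorm} give (iii).

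\section{Protocols without derivative bounds}\label{sec:rough}

A force oscillating on the length scale $\e$ leaves no trace in the weak limit $w^*$. Yet it can change the kinetic temperature by an amount of order $\e^2$, through the product $F\odot J$ in \eqref{hier}. It could thus offer a way around the constraint on $c_2$. We show that the final condition \eqref{acc2} rules this out.

\begin{proposition}\label{prop:rough}
Consider an admissible family of accuracy $2$ with $\cW=O(\e)$ and $w^\e\rightharpoonup w^*$. Then $c_1=0$ and $c_2$ is constant.
\end{proposition}

We prove this in three steps. Write $\|\cdot\|_\circ$ for the norm of $L^2(e^{-2r}\dd r\,\dd q)$, and put $B=\rf w^\e$. The field $B$ is bounded in $L^2(\dd r\,\dd q)$ and is $O(\e^{-a})$ in $L^\infty$.

\subsection{Reduction to linear response}

In fast time the generator is $L_0+\e F\cdot\hat\nabla$, where
\[
L_0=\mathcal N+\e p\cdot\nabla_q+g\e^2\Delta_q,\qquad\hat\nabla=\nabla_p+g\e\nabla_q .
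\]
For the free process and any component $\partial$ of $\nabla_p$ or $\hat\nabla$, the Cameron--Martin formula gives
\begin{equation}\label{CM}
\partial\,e^{\sigma L_0}\psi(z)=\E^z[\psi(z_\sigma)\,\Xi],\qquad\E\,\Xi^2\le C/\sigma\quad(\sigma>0),
\end{equation}
where $\Xi$ is a centered Gaussian variable depending only on the noise. Indeed, let $l(t)=(1-e^{-t})(1-t/\sigma)^2$. The displacement $(\e l,l')$ removes a unit initial shift of $p$ by time $\sigma$, using the control $l''+l'=O(1/\sigma)$. If $g>0$, a constant control of size $O(1/\sigma)$ in the position noise removes a shift of $q$ by $g\e$.

For $r\le\tau$, the function $\eta=(f-f^0)/\e$ solves
\[
\partial_t\eta=L_0^\dagger\eta-\hat\nabla\cdot(B\gamma+G),\qquad G=w(f-f_\ff)+\bar F(f-f^0)+(\bar F-F^0)f^0 .
\]
By Lemma~\ref{lem:near}, Cauchy--Schwarz and $a<1$, we have $\int_0^\tau|G|\,\dd r\prec\e$ in $L^1_*$. At $r=\tau$, the same lemma gives $\eta=h'+h''/\e$. Duhamel's formula splits $\eta$ into three parts.
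\begin{enumerate}
\item[(a)] The part generated by $G$ and $h''/\e$. By duality and \eqref{CM}, each of its Hermite modes is $\prec\e$ in $L^1(\dd q)$.
\item[(b)] The free evolution of $h'$. The ratio $h'/\gamma$ is bounded in $L^2(\gamma\,\dd p\,\dd q)$. It evolves by $e^{\sigma L_0}$ conjugated with $p\mapsto-p$, a semigroup that preserves $\gamma\,\dd p\,\dd q$. By \eqref{CM} and the Gaussian Poincar\'e inequality, each mode of order $n\ge1$ is $O((1+\tau-r)^{-1/2})$ in $L^2(\dd q)$.
\item[(c)] The response to $B\gamma$, whose modes we call $E_n(r)$, extended by zero to $r>\tau$. By duality, \eqref{CM} and translation invariance, $E_n\prec\e^{-a}$ in $L^\infty$.
\end{enumerate}
Put $\cJ=\rf v+E_1$. From \eqref{f0}, (a) and (b) we obtain, for $r\le\tau$,
\begin{equation}\label{Jsplit}
J-\cJ=J'+J'',\qquad J'\prec\e\text{ in }L^1(\dd q),\qquad\|J''\|_\circ\to0 .
\end{equation}

At $r=0$, \eqref{acc2} and \eqref{f0} give $\eta+v\cdot p\,f_\ff\prec\e$ in $L^1_*$. For $n\ge1$, the function $E_n(0)+\delta_{n1}\rf v$ is therefore the sum of a term $\prec\e$ in $L^1$ and a term $o(1)$ in $L^2$. It is also $\prec\e^{-a}$ in $L^\infty$. Pairing it with this decomposition gives
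\begin{equation}\label{End}
E_n(0)+\delta_{n1}\rf v\to0\quad\text{in }L^2(\dd q),\qquad n\ge1 .
\end{equation}

\subsection{Suppression of short wavelengths}

Take the Fourier transform in $q$, and let $k$ be $\e$ times the wave vector. Write $\beta(r)=\hat B(r,k)$ and $\zeta=\xi+ik$. The generating function $Z=\sum_n\hat E_n[\xi^n]/n!$ solves
\[
(-\partial_r+\zeta\cdot\nabla_\zeta+ik\cdot\zeta+D|k|^2)Z=(\zeta-iDk)\cdot\beta .
\]
Integrating along characteristics,
\begin{equation}\label{ZF}
Z(r,\xi)=\int_0^\infty(e^{-\sigma}\zeta-iDk)\cdot\beta(r+\sigma)\,e^{-D|k|^2\sigma-i(1-e^{-\sigma})k\cdot\zeta}\,\dd\sigma .
\end{equation}
In particular $\hat E_1(r)=(\cR_k\beta)(r):=\int_0^\infty R_k(\sigma)\beta(r+\sigma)\dd\sigma$, where
\[
R_k(\sigma)=\big[e^{-\sigma}\mathbf 1-(1-e^{-\sigma})(D-e^{-\sigma})\,k\otimes k\big]e^{-|k|^2\Lambda(\sigma)},\qquad\Lambda(\sigma)=D\sigma-1+e^{-\sigma}.
\]
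The map $k\mapsto R_k\in L^2(\dd\sigma)$ is continuous. This includes $k=0$, where the second term has norm $O(|k|)$. The map vanishes at infinity, because $|R_k|\le Ce^{-|k|^2\Lambda/2}$. Thus $\cR_k:L^2(\dd r)\to L^2(e^{-2r}\dd r)$ is Hilbert--Schmidt, is norm continuous in $k$, and tends to zero as $|k|\to\infty$. For $k\ne0$, formula \eqref{ZF} also defines bounded maps $\mathcal E_k^n\beta=\nabla_\xi^nZ(0,0)$ on $L^2(\dd r)$, continuous in $k$.

\begin{lemma}\label{lem:obs}
For all $\delta,\delta'>0$ there are $n_0$ and $C$ such that
\[
\|\cR_k\beta\|\le\delta'\|\beta\|+C\sum_{n=1}^{n_0}|\mathcal E_k^n\beta|\qquad\text{for all }|k|\ge\delta,\ \beta\in L^2((0,\infty);\mathbb C^d).
\]
\end{lemma}

\begin{proof}
Suppose first that $k\ne0$ and $\mathcal E_k^n\beta=0$ for all $n\ge1$. We show that $\beta=0$. Put $y=1-e^{-\sigma}$ and $\tilde\beta(y)=\beta(\sigma)e^{-D|k|^2\sigma}$, so that $\tilde\beta/(1-y)\in L^1(0,1)$. The entire function
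\[
Z(0,\xi)=\int_0^1\Big(\zeta-\frac{iDk}{1-y}\Big)\cdot\tilde\beta(y)\,e^{-iyk\cdot\zeta}\,\dd y
\]
is constant. Varying $\zeta$ orthogonally to $k$ and inverting the Fourier transform in $y$ shows that $\tilde\beta$ is parallel to $k$. Taking $\zeta$ parallel to $k$ shows that $u=k\cdot\tilde\beta$ solves $u'+D|k|^2u/(1-y)=0$ in distributions on $(0,1)$. So $u$ is a multiple of $(1-y)^{D|k|^2}$, which means that $k\cdot\beta$ is constant in $\sigma$. As $\beta\in L^2$, it vanishes.

If the lemma failed, there would be $|k_j|\ge\delta$ and unit vectors $\beta_j$ with $\|\cR_{k_j}\beta_j\|>\delta'+j\sum_{n\le j}|\mathcal E^n_{k_j}\beta_j|$. The $k_j$ are then bounded. Along a subsequence, $k_j\to k\ne0$ and $\beta_j\rightharpoonup\beta$, with $\mathcal E_k^n\beta=0$ for all $n\ge1$. Hence $\beta=0$. Compactness and norm continuity give $\cR_{k_j}\beta_j\to0$, a contradiction.
\end{proof}

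Let $\Gamma$ be a smooth, even Fourier multiplier with values in $[0,1]$, equal to $1$ for $|k|\le\delta$ and to $0$ for $|k|\ge2\delta$. The part of the fixed function $\rf v$ with $|k|\ge\delta$ tends to zero in $L^2$ as $\e\to0$. So Lemma~\ref{lem:obs}, \eqref{End} and Plancherel's theorem give $\|(1-\Gamma^2)\cJ\|_\circ\to0$.

Define $\cJ_\delta=\Gamma(\rf v+\cR_0B)$. By the continuity of $R_k$ at $k=0$, $\Gamma\cJ-\cJ_\delta$ tends to zero in $L^2(\dd q)$ as $\delta\to0$, uniformly in $r$ and $\e$. Also $\cJ(0)\to0$ by \eqref{End}. Therefore
\begin{equation}\label{low}
\lim_{\delta\to0}\limsup_{\e\to0}\big(\|\cJ-\Gamma\cJ_\delta\|_\circ+\|\cJ_\delta(0)\|_{L^2}\big)=0 .
\end{equation}

\subsection{The temperature constraint}

Let $\Theta\in C_c^\infty$ be a symmetric matrix field. Since $\cJ_\delta-\partial_r\cJ_\delta=\Gamma(\rf v+B)$, we have
\[
\int_0^\infty e^{-2r}\!\int\Gamma(\rf v+B)\cdot\Theta\cJ_\delta\,\dd q\,\dd r=\frac12\int\cJ_\delta(0)\cdot\Theta\cJ_\delta(0)\,\dd q .
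\]
For fixed $\delta$, the commutator $[\Gamma,\Theta]$ is $O(\e)$ on $L^2$. By \eqref{low},
\begin{equation}\label{quad}
\int_0^\infty e^{-2r}\!\int(\rf v+B)\cdot\Theta\cJ\,\dd q\,\dd r\to0 .
\end{equation}

Recall that $M_n\prec\e$ in $L^1_*$ for $n\ge1$. Integrating \eqref{hier} for $n=3$ in fast time shows that $M_3/\e\prec\e^{1-a}$ against any fixed test function. The same is true of $\cA^\dagger M_2$. Now integrate \eqref{hier} for $n=2$, test with $\rf\Theta$, and use that $S_T\to0$ by \eqref{acc2}. The range $r>\tau$ contributes $O(\e^\infty)$, so
\[
\int_0^\tau e^{-2r}\!\int\rf\Theta:(F-\nabla)\odot J\,\dd q\,\dd r\to0 .
\]
On the support of $\Theta$ we have $F=-\nabla U_\ff+v+w^\e+O(\e^2\tau)$. By \eqref{Jsplit} and the $L^\infty$ and $L^2$ bounds on $B$, we may replace $J$ by $\cJ$. The term containing $v+w^\e$ then vanishes by \eqref{quad}. What remains is
\begin{equation}\label{lin}
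\int_0^\infty e^{-2r}\!\int\dv(\rf^2\Theta)\cdot\frac{\cJ}{\rf}\,\dd q\,\dd r\to0 .
\end{equation}

By the continuity of $R_k$ at $k=0$, for each $r$ the field $\cJ(r)$ converges weakly to $\rf(v+\cR_0w^*(r))$, and it is bounded in $L^2$ uniformly in $r$. At $r=0$ the limit is $\rf c_1$, so $c_1=0$ by \eqref{End}. By Fubini's theorem, $\int e^{-2r}(v+\cR_0w^*)\dd r=c_2$. Thus \eqref{lin} says that the symmetric part of $\nabla c_2$ vanishes. As $c_2$ is curl free, it is constant. This proves Proposition~\ref{prop:rough} and completes the proof of Theorem~\ref{thm}.\qed

\section{Conclusions and outlook}

Under (A1) and (A2), the first inertial correction to the cost of a mechanically driven Schr\"odinger bridge can be computed from the overdamped bridge alone. For a free reference it depends only on the final density and the final current velocity. Among regular protocols, the $n$-th momentum mode contributes the $n$-th term of the series \eqref{CN}. For Gaussian end states all terms after the second vanish, so Gaussian benchmarks cannot detect them.

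Several problems remain open. We do not know whether oscillating potentials can bring the coefficient below $C_N$ for $N\ge3$, or whether forces of size $\e^{-1}$ can bring it below $C_2$. We have not addressed exact attainability of the target at fixed $\e$. Nor have we treated the mean entropy production, the second cost studied in \cite{SBM}.

\appendix

\section{Regularity of the overdamped bridge}\label{app:bridge}

We prove Proposition~\ref{prop:A2}, first for $\kappa=0$. Let $\varsigma=2DT$, and let $\mathsf k_\varsigma$ be the centered Gaussian density with covariance $\varsigma\mathbf 1$. We use the existence theorem for the Schr\"odinger system \cite{Nutz}: for positive densities $\rho_\iota,\rf$ with finite second moments, there are positive measurable functions $\mathsf a,\mathsf b$ such that $\mathsf a(x)\mathsf k_\varsigma(x-y)\mathsf b(y)$ has marginals $\rho_\iota$ and $\rf$.

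The function $\Phi(y)=\ln(\mathsf k_\varsigma*\mathsf a)(y)+|y|^2/2\varsigma$ is the logarithm of a Laplace transform and is finite almost everywhere. Hence it is finite everywhere, convex and smooth, and $\varsigma\nabla\Phi(y)=\E[x\mid y]$. Since $\rho_\iota$ has Gaussian tails, Jensen's inequality gives $\int e^{c|\nabla\Phi|^2}\rf<\infty$ for some $c>0$.

Let $\mathbf n$ be the direction of $\nabla\Phi(y)$. By monotonicity of $\nabla\Phi$, we have $|\nabla\Phi|\ge|\nabla\Phi(y)|/3$ on the unit ball about $y+2\mathbf n$. Restricting the integral to that ball gives
\begin{equation}\label{gradA}
|\nabla\Phi(y)|^2\le C\Big(1+\max_{|y'-y|\le3}|U_\ff(y')|\Big).
\end{equation}
The identity $\E[e^{h\cdot x/\varsigma}\mid y]=e^{\Phi(y+h)-\Phi(y)}$, with $|h|=\jp y^{-m}$ and $m$ large, now bounds all conditional moments of $x$ polynomially in $y$. The derivatives of $\Phi$ are multiples of conditional cumulants, so $\Phi\in\cO$. Therefore
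\begin{equation}\label{phiT}
\phi_T:=\ln\mathsf b=-U_\ff-\Phi+|y|^2/2\varsigma+\text{const}\in\cO .
\end{equation}
By (A1) and the convexity of $\Phi$, $y\cdot\nabla\phi_T\le(1/\varsigma-c')|y|^2+C$ for some $0<c'<1/\varsigma$.

For $s<T$, set $\varsigma'=2D(T-s)$ and $\phi_s=\ln(\mathsf k_{\varsigma'}*\mathsf b)$. This function is finite and solves \eqref{hjb}. Let $\E_q$ denote the average for the density proportional to $\mathsf b(y)\mathsf k_{\varsigma'}(y-q)$. Integration by parts gives, for integers $m\ge0$,
\begin{equation}\label{ibp}
\E_q\big[|y|^{2m}y\cdot(y-q)\big]=\varsigma'\,\E_q\big[|y|^{2m}(d+2m+y\cdot\nabla\phi_T)\big].
\end{equation}
It follows that $c'\varsigma\,\E_q|y|^{2m+2}\le|q|\,\E_q|y|^{2m+1}+C_m\E_q|y|^{2m}$. Hence $\E_q|y|^m\le C_m\jp q^m$, uniformly in $s$. Since $e^{-\phi_s}\partial^\alpha e^{\phi_s}=\E_q[\partial^\alpha\mathsf b/\mathsf b]$, all spatial derivatives of $\phi$ are polynomially bounded. By \eqref{hjb}, $\phi\in\cO$. Finally, \eqref{ibp} with $m=0$ gives
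\[
q\cdot\nabla\phi_s=\frac{\E_q[q\cdot(y-q)]}{\varsigma'}\le\frac{\E_q[y\cdot(y-q)]}{\varsigma'}\le C\jp q^2 .
\]
The diffusion with drift $2D\nabla\phi$ is the Doob transform of Brownian motion by $e^\phi$. Started from $\rho_\iota$, its endpoints have the joint density $\mathsf a\,\mathsf k_\varsigma\mathsf b$. This proves (A2).

For $\kappa>0$, put $\tilde q=e^{D\kappa s}q$ and $\tilde s=(e^{2D\kappa s}-1)/(2D\kappa)$. The reference process becomes a Brownian motion, and the dilated target still satisfies (A1). If $\tilde\phi$ solves the transformed problem, then $\phi_s(q)=\tilde\phi_{\tilde s}(\tilde q)$ satisfies (A2).

\section{Moments of the trial protocols}\label{app:mom}

Let $p^\circ$ solve the momentum equation with $F=0$, with the same noise and initial value as $p$. Stop the process when $|q|\ge\e^{-\nu}$ or $|p^\circ|\ge\e^{-1/4}$. The second event has probability $O(\e^\infty)$ on $[0,T]$, since $p^\circ$ is a stationary Ornstein--Uhlenbeck process run for a fast time $T/\e^2$.

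Before stopping, $|p-p^\circ|\le C\e^{3/4}$. The variable $x=q+\e p$ then satisfies $|x-q|\le C\e^{3/4}$ and $\dd x=DF\,\dd s+\sqrt{2D}\,\dd W$. By (A2) and the decay of the profile,
\[
x\cdot F_s(q)\le C\jp x^2\big(1+\e^{-1/4}e^{-r}\big).
\]
The last factor has a bounded integral in $s$. By Gronwall's lemma, all moments of the stopped $x$ are bounded uniformly in $\e$. So stopping occurs before $T$ with probability $O(\e^\infty)$.

Without stopping, integration of \eqref{sde} gives
\[
q_s=q_0+\e(1-e^{-s/\e^2})p_0+\int_0^s\big(D-e^{-(s-s')/\e^2}\big)F_{s'}(q_{s'})\,\dd s'+\mathcal G_s,
\]
where $\mathcal G_s$ is Gaussian with bounded variance. Since $|F|\le C\e^{-1/4}+|q|$ everywhere, Gronwall's lemma gives $\E|q_s|^m\le C_m\e^{-m/4}$. By Cauchy--Schwarz, the stopped paths contribute $O(\e^\infty)$ to every moment. Hence all moments of $q_s$ are bounded uniformly in $\e$ and $s$.

\end{document}
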